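# Neural-PI Control under Changing Setpoints: Reciprocity and a Logarithmic Windup Threshold for Linear Passive Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural-PI controllers are certified for each feasible constant setpoint of a passive plant. Their integral term is the gradient of a softplus network and therefore saturates. We ask whether the loop stays bounded when the setpoint keeps changing among feasible values. For linear strictly passive plants with $m$ inputs, the answer is governed by the phase $\phi$ of the DC gain, which measures its asymmetry. With a linear proportional term, the loop is bounded for all integral networks and all compact sets of feasible setpoints if and only if $\phi=0$. For decentralized controllers whose setpoints use a fixed fraction of the integral range, the critical phase is $\Theta(1/\log m)$. Above it, every such controller diverges on some plant from a suitable initial state, however long the setpoints must be held. In contrast, an ellipsoidal range makes every fraction below $\cos\phi$ safe in every dimension, and no shape does better as $m\to\infty$. The boundedness results allow a bounded nonlinear proportional term, provided its range is counted in that fraction.

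## 1 Introduction

A controller that regulates a physical system rarely keeps one setpoint forever. This is a main motivation for the Neural-PI controllers of Cui, Jiang, Zhang and Shi [1]. Their proportional and integral terms are gradients of strictly convex neural networks (SCNNs), a variant of input-convex networks [2]. For a plant with equilibrium-independent passivity (EIP) [3], the integral network supplies a Lyapunov function at every feasible equilibrium.

This certificate treats one setpoint at a time, and the Lyapunov function jumps when the setpoint changes. For linear PI control of a linear plant the jumps are harmless, since a stable linear system has bounded responses to bounded inputs. An SCNN, however, is globally Lipschitz for all weights. Its gradient saturates, and the integrator can wind up.

Several lines of work address related issues. Dwell-time theorems bound the solutions of switched systems with multiple equilibria [4, 5], but they use exponential decay of the Lyapunov functions, which a saturated integrator lacks at large states. Saturated feedback of neutrally stable systems tolerates sufficiently small disturbances, with a threshold that depends on the system [6]. Directional effects in multivariable windup have long been recognized [7], and projected integrators prevent windup by changing the integrator dynamics [8, 9]. To our knowledge, the following question about the unmodified controller has not been studied:

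*How much of its feasible range can a Neural-PI controller use without windup, and how does this depend on the plant and on the number of channels?*

**Contributions.** We study this question for linear strictly passive plants. In our boundedness results, the range of any nonlinear part of the proportional term is counted together with the setpoint variation. Our windup theorems start from a large integrator state and allow any prescribed dwell time.

1) We give a boundedness criterion in terms of the phase of the DC gain and the norm of a vector-valued Hilbert transform (Theorem 1). With a linear proportional term, all integral networks are safe on all compact sets of feasible setpoints exactly when the DC gain is symmetric (Theorem 2).

2) For decentralized controllers using a fixed fraction of their range, the critical phase is of order $1/\log m$, whatever the integral weights (Theorem 3). At a fixed phase $\phi>0$, a fraction $O(m^{-2\phi/\pi})$ of the range already causes windup on some plant.

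3) With full communication, an SCNN with a nearly ellipsoidal range makes any given fraction below $\cos\phi$ safe. This fraction is optimal among all shapes in high dimension (Theorem 4).

## 2 Background and Preliminaries

Consider the plant
$$\dot x=Fx+Gu,\qquad y=Hx,\qquad u,y\in\mathbb R^m. \tag{1}$$

**Assumption 1 (Strict passivity).** The matrix $G$ has full column rank, and some $X\succ0$ satisfies $F^\top X+XF\prec0$ and $XG=H^\top$.

Such a plant is strictly EIP, with storage function $\frac12(x-x^*)^\top X(x-x^*)$. Its DC gain $A=-HF^{-1}G$ has positive definite symmetric part, because $u^\top Au=-x^\top XFx$ for $x=-F^{-1}Gu$.

**Definition 1 (Phase, cf. [10]).** The phase of a real matrix $A$ with $A+A^\top\succ0$ is
$$\phi(A)=\max_{z\in\mathbb C^m\setminus\{0\}}|\arg z^*Az|\in[0,\pi/2).$$
The phase of a plant is that of its DC gain. The plant is *reciprocal at DC* if $\phi(A)=0$, that is, if $A=A^\top$.

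The phase is unchanged by inversion and by congruence $A\mapsto T^\top AT$. Adding a symmetric positive semidefinite matrix does not increase it.

The controller is
$$u=K_Pe+p(e)+r(s),\qquad \dot s=e=\bar y(t)-y. \tag{2}$$

**Assumption 2 (Saturating PI structure).** The matrix $K_P$ is symmetric positive semidefinite. The map $p$ is bounded and locally Lipschitz, with $p(0)=0$. The map $r=\nabla g$ is bounded and locally Lipschitz, and $g$ is strictly convex.

The controllers of [1] satisfy this with $K_P=0$, after the constant $p(0)$ is moved into $r$. Both assumptions are in force throughout. Solutions exist for all time, since the closed-loop vector field is linear plus bounded.

The *saturation set* $\mathcal K$ is the closure of $r(\mathbb R^m)$. It is a convex body with interior $r(\mathbb R^m)$, and its support function is
$$h(z)=\max_{v\in\mathcal K}v^\top z=\lim_{t\to\infty}g(tz)/t$$
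[11, Theorems 13.3 and 26.5]. Given an interior point $c$, write $\mathcal K_\rho=c+\rho(\mathcal K-c)$. Unless stated otherwise, $c$ is the center of symmetry. We write $|\cdot|$ for the Euclidean norm and $\hat z=z/|z|$.

## 3 Problem Statement

### 3.1 Feasible setpoints and windup

Holding the output at $\bar y$ requires the input $u^*=A^{-1}\bar y$, which we call the *demand*. A constant setpoint has a closed-loop equilibrium exactly when $u^*\in\operatorname{int}\mathcal K$. In that case it is *feasible*.

**Definition 2 (Windup).** Let $\mathcal U$ be a nonempty compact set of demands.

- The loop is *windup-free on* $\mathcal U$ if all its trajectories are bounded, for every piecewise continuous setpoint with $u^*(t)\in\mathcal U$.
- The loop *winds up on* $\mathcal U$ if, for every $T>0$, there are an initial state and a piecewise constant demand in $\mathcal U$, with changes at least $T$ apart, such that $\liminf_{t\to\infty}|s(t)|/t>0$.

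Since $\dot s=e$, windup keeps the time-averaged tracking error away from zero. To account for the nonlinear proportional term, put
$$\mathcal W=\mathcal U-\overline{p(\mathbb R^m)}.$$
For a linear proportional term, $p=0$ and $\mathcal W=\mathcal U$. Section 6 shows that the contribution of $p$ cannot simply be dropped.

### 3.2 Reduction to the integrator

**Lemma 1 (Reduced dynamics).** Let $M=A^{-1}+K_P$ and $\sigma=s+M^{-1}A^{-1}HF^{-1}x$. Then $\phi(M)\le\phi(A)$. For demands in $\mathcal U$,
$$M\dot\sigma=w-r(s),\qquad w=u^*-p(e)\in\mathcal W, \tag{3}$$
and $x$ is bounded independently of $s(0)$ and of the demand signal. Moreover, for every $D\ge0$,
$$r(s)^\top\sigma=h(\sigma)-o(|\sigma|)\quad\text{as }|\sigma|\to\infty,\text{ uniformly for }|s-\sigma|\le D. \tag{4}$$

Conversely, any admissible matrix can be realized by a plant on which the proportional term is negligible.

**Lemma 2 (Realization).** Fix a controller, a compact set $\mathcal U$, a matrix $M$ with $M+M^\top\succ0$, and $\eta>0$. For large $\gamma\ge1$, consider the plant $\dot y=-\gamma My+u$ with $y(0)=0$. It has phase $\phi(M)$. For demands in $\mathcal U$, the variable $\sigma=s-(\gamma M)^{-1}y$ satisfies, in the time $t/\gamma$,
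$$M\dot\sigma=u^*-r(s)+\Delta,\qquad |\Delta|\le\eta,\qquad |s-\sigma|\le1. \tag{5}$$

Both lemmas are proved in Appendix A.1.

## 4 Windup and Reciprocity

### 4.1 A boundedness criterion

Let $\mathcal H$ be the Hilbert transform, the Fourier multiplier $-i\operatorname{sgn}\omega$, applied to each coordinate.

**Theorem 1 (Hilbert transform criterion).** Let $\|\cdot\|$ be a norm on $\mathbb R^m$ with dual unit ball $\mathcal B$. Let $1<q<\infty$, and let $\Lambda$ be the norm of $\mathcal H$ on $L^q(\mathbb R;(\mathbb R^m,\|\cdot\|))$. If
$$\mathcal W+\delta\mathcal B\subset\mathcal K,\qquad \mathcal K-\mathcal W\subset\mathcal B,\qquad \delta>\Lambda\tan\phi(A),$$
then the loop is windup-free on $\mathcal U$.

The proof is in Appendix A.2, and the idea is as follows. Along a closed path, $\int\sigma^\top M\dot\sigma$ is a signed area that involves only the skew part of $M$. The headroom $\delta$ forces this area to be large on any large excursion. Testing (3) against $\mathcal H\sigma$ bounds the same area from above. This test function is borrowed from Kaplan's treatment of parabolic equations [12].

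For example, suppose $\mathcal K$ is symmetric and $\mathcal W\subset\mathcal K_\rho$ with $\rho<1$. Then one may take
$$\mathcal B=(1+\rho)(\mathcal K-c),\qquad \delta=\frac{1-\rho}{1+\rho}. \tag{6}$$

### 4.2 Plants that never wind up

**Theorem 2 (Reciprocity).** Fix the plant and $K_P$.

(i) If $A=A^\top$, the loop is windup-free on $\mathcal U$ whenever $\mathcal W\subset\operatorname{int}\mathcal K$. For $p=0$, this covers every compact set of feasible demands.

(ii) If $A\ne A^\top$, there are an SCNN $g$ and a compact set $\mathcal U\subset\operatorname{int}\mathcal K$ on which the loop winds up, for $p=0$ and for every $p$ with $\sup|p|$ small enough.

Part (i) follows from Theorem 1. For part (ii), we rotate the demand in a plane where $M$ acts as a scaled rotation; see Appendix A.3. The network comes from the following lemma.

**Lemma 3 (Round SCNNs).** For every ellipsoid $\mathcal E$ centered at $0$ and every $\epsilon\in(0,1)$, some two-layer SCNN has a symmetric saturation set with $(1-\epsilon)\mathcal E\subset\mathcal K\subset\mathcal E$.

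## 5 Margins in Large Systems

### 5.1 Decentralized controllers

Without communication, the architecture of [1] has $g(s)=\sum_i g_i(s_i)$, so $\mathcal K$ is a box.

**Theorem 3 (Logarithmic threshold).** Let $\mathcal K$ be a box, $m\ge8$ and $0<\rho<1$.

(i) The loop is windup-free on $\mathcal U$ if $\mathcal W\subset\mathcal K_\rho$ and
$$\tan\phi(A)\le\frac{1-\rho}{2(1+\rho)\ln m}.$$

(ii) If
$$\frac{\pi\ln(1+1/\rho)}{2\ln(m/2)}\le\phi<\frac\pi2, \tag{7}$$
there is a plant of order $m$ and phase at most $\phi$ for which the loop winds up on $\mathcal K_\rho$. This holds for every $K_P$ and $p$, and uses at most $2m$ distinct setpoints.

Suppose the demands fill $\mathcal K_{\rho_1}$ and $p$ takes values in $\rho_2(\mathcal K-c)$, where $\rho_1>0$ and $\rho_2\ge0$ are fixed and $\rho_1+\rho_2<1$. Theorem 3 then says that the supremum of the phases at which all plants are safe is $\Theta(1/\log m)$.

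The proof is in Appendix A.4. Part (i) uses the logarithmic bound for the Hilbert transform with values in $\ell_1^m$. For part (ii), we build the plant from a truncated fractional sum around a ring. The demands pass the integrator content from each channel to the next, and it grows by a fixed factor at each transfer.

### 5.2 The best shape of the saturation set

Communication lets the designer shape $\mathcal K$, and this removes the dependence on $m$.

**Theorem 4 (Ellipsoids are asymptotically optimal).**

(i) Suppose $\mathcal E_{1-\epsilon}\subset\mathcal K\subset\mathcal E$ and $\mathcal W\subset\mathcal E_\rho$ for an ellipsoid $\mathcal E$ and some $\epsilon,\rho\ge0$. If
$$\rho+\sqrt{2\epsilon}<\cos\phi(A),$$
the loop is windup-free on $\mathcal U$.

(ii) Let $0<\phi<\pi/2$ and $\cos\phi<\rho<1$. There is $m_0(\phi,\rho)$ with the following property. For $m\ge m_0$, every controller and every $c\in\operatorname{int}\mathcal K$, some plant of phase $\phi$ makes the loop wind up on $\mathcal K_\rho$. If $\mathcal K$ is an ellipsoid centered at $c$, this holds for all $m\ge2$.

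By Lemma 3, SCNNs achieve every fraction below $\cos\phi$ in part (i). That part uses a quadratic Lyapunov function obtained from the polar decomposition of $M$. Part (ii) uses Dvoretzky's theorem to find a nearly circular projection of $\mathcal K$. Details are in Appendix A.5.

## 6 Examples

**Effect of communication.** Take $m=200$, $\phi=45^\circ$ and a linear proportional term. By (7), every decentralized controller winds up on some plant of phase at most $45^\circ$, with demands confined to the central ninth of each channel's range. A sufficiently round SCNN is windup-free on $\mathcal K_{0.7}$ for all such plants.

**Effect of the proportional network.** Take the reciprocal scalar plant $\dot y=-y+u$, with $\mathcal K=[-1,1]$, $K_P=0$ and any $\rho\in(0,1)$. Let $p$ be a steep shifted sigmoid such that $p(0)=0$, $p\le\frac12$, and $p\le-5$ on $(-\infty,-\rho/2]$. Alternate the feasible setpoints $\pm\rho$, holding each for time $\rho/8$.

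While $y\ge-\rho/2$, we have $\dot y\le2$ at the high setpoint and $\dot y\le-3.5$ at the low one. So $y$ reaches $(-\infty,-\rho/2]$, and afterwards it never exceeds $-\rho/2+2(\rho/8)=-\rho/4$. The setpoint has mean zero, so $s(t)\ge\rho t/4-O(1)$ from every initial state. Thus Theorems 1, 2(i) and 4(i) fail if $\mathcal W$ is replaced by $\mathcal U$.

## 7 Conclusions

Stability at every feasible setpoint does not make a Neural-PI loop bounded under changing feasible setpoints. For linear strictly passive plants, the worst-case margin depends on the phase of the DC gain and on the shape of the saturation set. At a fixed fraction of the range, boxes tolerate a phase of order $1/\log m$, while ellipsoids tolerate a phase independent of $m$.

The analysis has limitations. It does not cover nonlinear plants or singular DC gains, so it makes no claim about the vehicle and power benchmarks of [1]. The constants in Theorem 3 do not match, and we do not know whether the exponent $2\phi/\pi$ is optimal at a fixed phase.

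## A Proof

We freely use two changes of variables in (3)–(5). First, $r$ and the demand may be translated by the same vector, so we can take $c=0$. Second, we may substitute $\sigma=S\sigma'$ with $S$ invertible and multiply the equation by $S^\top$. This replaces $M$ by $S^\top MS$ and $\mathcal K$ by $S^\top\mathcal K$, and it preserves the phase. The letter $C$ denotes constants that may change from line to line.

### A.1 Proofs of Lemmas 1–3

*Proof of Lemma 1.* We have
$$\dot x=(F-GK_PH)x+G(K_P\bar y+p+r).$$
The forcing is bounded. The matrix $F-GK_PH$ is Hurwitz because $X(F-GK_PH)=XF-H^\top K_PH$. Hence $x$ is bounded as claimed.

Next, $y=Au+HF^{-1}\dot x$ gives $A^{-1}e=u^*-u-A^{-1}HF^{-1}\dot x$. Substituting (2) yields (3). The bound on $\phi(M)$ follows from the properties listed after Definition 1.

For (4), choose a finite $\epsilon$-net $r(z_1),\dots,r(z_N)$ of $\mathcal K$. Monotonicity gives $(r(s)-r(z_i))^\top(s-z_i)\ge0$. Since $r$ and $s-\sigma$ are bounded,
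$$h(\sigma)\ge r(s)^\top\sigma\ge\max_i r(z_i)^\top\sigma-C_{\epsilon,D}\ge h(\sigma)-\epsilon|\sigma|-C_{\epsilon,D}.\qquad\square$$

*Proof of Lemma 2.* Assumption 1 holds with $X=I$, and $A=(\gamma M)^{-1}$, so $\bar y=O(1/\gamma)$. For some $\mu>0$,
$$\tfrac12\tfrac{d}{dt}|y|^2\le-\gamma\mu|y|^2+C|y|.$$
Thus $y$ and $e$ are $O(1/\gamma)$, uniformly in time, in $s(0)$ and in the demand. Finally,
$$\gamma M\dot\sigma=u^*-\gamma My-\dot y=u^*-r(s)-K_Pe-p(e),$$
and the last two terms tend to zero uniformly as $\gamma\to\infty$. $\square$

*Proof of Lemma 3.* SCNNs are closed under invertible linear changes of the input, so let $\mathcal E$ be the unit ball. The norm $|z|$ is a constant multiple of the spherical average of $|\theta^\top z|$. Riemann sums therefore give vectors $\theta_j$ with
$$(1-\epsilon)|z|\le\sum_j|\theta_j^\top z|\le|z|.$$
With $\operatorname{sp}(t)=\ln(1+\exp t)$, put
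$$g(z)=\operatorname{sp}\Big(\sum_j\big[\operatorname{sp}(\theta_j^\top z)+\operatorname{sp}(-\theta_j^\top z)\big]\Big).$$
This network is strictly convex because the $\theta_j$ span $\mathbb R^m$. It differs from $\sum_j|\theta_j^\top z|$ by a bounded function, so that sum equals $h(z)$. $\square$

### A.2 Proof of Theorem 1

We may assume that the norm is smooth away from $0$. Indeed, take a smooth norm between $\|\cdot\|$ and $(1+\epsilon)\|\cdot\|$. It satisfies the inclusions with $\delta/(1+\epsilon)$, and its Hilbert transform norm is at most $(1+\epsilon)\Lambda$.

The inclusions imply $\delta\le1$. Write $\|\cdot\|_*$ for the dual norm, $q'=q/(q-1)$ and $\kappa=\Lambda\tan\phi(A)$. Fix $\delta'\in(\kappa,\delta)$.

**Step 1: an area inequality.** Let $z:\mathbb R\to\mathbb R^m$ be Lipschitz with compact support, and let $Z$ be its unitary Fourier transform. Plancherel's theorem gives
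$$\int z^\top M\dot z=-\int\omega\operatorname{Im}(Z^*MZ)\,d\omega,\qquad \int(\mathcal Hz)^\top M\dot z=-\int|\omega|\operatorname{Re}(Z^*MZ)\,d\omega.$$
Since $\phi(M)\le\phi(A)$, we have $|\operatorname{Im}Z^*MZ|\le\tan\phi(A)\operatorname{Re}Z^*MZ$. Hölder's inequality then yields
$$\Big|\int z^\top M\dot z\Big|\le\kappa\Big(\int\|z\|^q\Big)^{1/q}\Big(\int\|M\dot z\|_*^{q'}\Big)^{1/q'}. \tag{8}$$

**Step 2: closing an excursion.** Fix a trajectory. The first inclusion gives $h(\sigma)-w^\top\sigma\ge\delta\|\sigma\|$, and the second gives $\|r-w\|_*\le1$. By (3) and (4), there is $R>\|\sigma(0)\|$ such that $z=\sigma$ satisfies
$$-z^\top M\dot z\ge\delta'\|z\|,\qquad \|M\dot z\|_*\le1 \tag{9}$$
whenever $\|z\|\ge R$.

Suppose $\|\sigma(t_1)\|>R$, and let $t_0<t_1$ be the last earlier time with $\|\sigma(t_0)\|=R$. Follow $\sigma$ on $[t_0,t_1]$. Then follow the solution of $M\dot z=-n(z)$, where $n$ is the gradient of the norm.

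This continuation also satisfies (9), since $n(z)^\top z=\|z\|$ and $\|n(z)\|_*=1$. Its norm decreases at the rate $n^\top M^{-1}n$, which is bounded below by a positive constant. Stop when the norm returns to $R$. We obtain an arc $z$ that satisfies (9), passes through $\sigma(t_1)$, and has both ends on the sphere of radius $R$.

**Step 3: changing time.** Parameterize the arc by $d\tau=\|z\|^{1-q}dt$. With primes denoting $\tau$-derivatives, (9) becomes
$$-z^\top Mz'\ge\delta'\|z\|^q,\qquad \|Mz'\|_*^{q'}\le\|z\|^q.$$
Let $E=\int\|z\|^q\,d\tau$ over the arc. Join both ends to $0$ by straight segments of unit duration, and extend by zero. The segments contribute at most $C=C(R,M,q,\|\cdot\|)$ to each integral in (8). Therefore
$$\delta'E-C\le\kappa(E+C),$$
which bounds $E$ independently of $t_1$.

On the arc, $|(\|z\|^2)'|\le2\|z\|\,\|z'\|\le C\|z\|^q$. Hence $\|\sigma(t_1)\|^2\le R^2+CE$. So $\sigma$ is bounded, and by Lemma 1 so are $x$ and $s$. $\square$

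### A.3 Proof of Theorem 2

For (i), apply Theorem 1 with $\mathcal B$ a large Euclidean ball and $\delta>0$ small.

For (ii), note that $M$ is not symmetric. Choose coordinates in which its symmetric part is $I$ and its skew part is block diagonal. The first block of $M$ can be taken to be $Q/\cos\psi$, where $Q$ is a planar rotation by an angle $\psi\in(0,\pi/2)$. Let $\Pi$ be the projection onto this plane, and put $\xi=\Pi\sigma$.

Choose $\rho$ and $\epsilon>0$ with $\rho<1-\epsilon$ and
$$c_0:=\rho-\cos\psi-2\sqrt\epsilon>0.$$
Take $g$ from Lemma 3 for the unit ball, and let $\mathcal U$ be the ball of radius $\rho$. Then $\mathcal U\subset\operatorname{int}\mathcal K$.

Start from $x(0)=0$ and $|\xi(0)|=2R$. On $[kT,(k+1)T)$, apply the planar demand $u^*=\rho Q\hat\xi(kT)$. If $R$ is large and $|\xi|\ge R$, then (4) gives $r^\top\hat\sigma\ge1-2\epsilon$. Together with $|r|\le1$, this implies $|r-\hat\sigma|\le2\sqrt\epsilon$.

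Also, $\Pi\hat\sigma=\theta\hat\xi$ with $\theta\in[0,1]$. Since $\dot\xi$ is bounded, $\hat\xi$ moves by $O(T/R)$ during a holding interval. Therefore
$$\frac{d|\xi|}{dt}=\cos\psi\,(Q\hat\xi)^\top\Pi(u^*-p-r)\ge\cos\psi\,\big(c_0-\sup|p|-O(T/R)\big).$$
If $\sup|p|<c_0$ and $R$ is large, the right side is at least a positive constant. So $|\xi|$ stays above $R$ and grows linearly. $\square$

### A.4 Proof of Theorem 3

Normalize $\mathcal K=[-1,1]^m$, so that $h=\|\cdot\|_1$.

*Part (i).* For $1<q\le2$, the scalar Hilbert transform has norm $\cot(\pi/(2q'))\le2q'/\pi$ on $L^q(\mathbb R)$ [13]. By Fubini's theorem, the same bound holds for functions with values in $\ell_q^m$. Take $q'=\ln m\ge2$. Since $\|z\|_q\le\|z\|_1\le m^{1/q'}\|z\|_q$, the constant for the $\ell_1$ norm satisfies
$$\Lambda\le m^{1/q'}\frac{2q'}{\pi}=\frac{2\exp(1)}{\pi}\ln m<2\ln m.$$
Now apply Theorem 1 with (6).

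*Part (ii).* **Step 1: the plant.** Put $\alpha=2\phi/\pi\in(0,1)$. Write $(1-\zeta)^{-\alpha}=\sum_{j\ge0}c_j\zeta^j$, where $c_0=1$ and all $c_j>0$. Let
$$b(\zeta)=\sum_{j=0}^{m-1}b_j\zeta^j,\qquad b_j=(1-j/m)c_j.$$
On the open unit disk, $(1-\zeta)^{-\alpha}$ takes values in the closed convex set
$$\{\omega\in\mathbb C:\ |\arg\omega|\le\phi,\ \operatorname{Re}\omega\ge2^{-\alpha}\cos\phi\}.$$
Each value $b(\zeta)$ is an average of such values against the Fejér kernel. So $b$ maps the closed disk into the same set.

Next, $m\,b(1)$ is the coefficient of $\zeta^{m-1}$ in $(1-\zeta)^{-\alpha-2}$. Using $1+\alpha/j\ge(1+1/j)^\alpha$ and (7),
$$b(1)=\prod_{j=2}^m\Big(1+\frac\alpha j\Big)\ge\Big(\frac{m+1}2\Big)^\alpha>1+\frac1\rho.$$
Thus $\rho_0:=1/(b(1)-1)<\rho$.

Let $a_0,\dots,a_{m-1}$ be the coordinate vectors. Let $\Sigma$ be the signed cyclic shift, with $\Sigma a_j=a_{j+1}$ for $j<m-1$ and $\Sigma a_{m-1}=-a_0$. Define
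$$M=2\rho_0\,b(\Sigma)(I-\Sigma^\top)^{-1}(I-\Sigma)^{-1}.$$
This real matrix is normal. Its eigenvalues are $2\rho_0b(\zeta)/|1-\zeta|^2$, where $\zeta^m=-1$. Hence $M+M^\top\succ0$ and $\phi(M)\le\phi$.

**Step 2: the demand.** Let $f=M(a_0-a_1)$. Then $(I-\Sigma^\top)f=2\rho_0b(\Sigma)a_0$. With $f_m:=-f_0$, this reads
$$f_j-f_{j+1}=2\rho_0b_j>0\qquad(0\le j<m).$$
Summing gives $f_0=\rho_0b(1)=1+\rho_0$. It follows that $f_1=1-\rho_0$ and $\|f\|_\infty=1+\rho_0$.

By continuity, there is $\lambda>1$ such that $v=\lambda a_1-a_0$ and $\tilde f=-Mv$ satisfy
$$|\tilde f_0-1|<\rho,\qquad |\tilde f_1-1|<\rho,\qquad \|\tilde f\|_\infty<1+\rho.$$
Set $r^\circ_0=r^\circ_1=1$ and $r^\circ_j=\tilde f_j/(1+\rho)$ for $j\ge2$. Put $u^\circ=r^\circ-\tilde f$. Then
$$Mv=u^\circ-r^\circ,\qquad u^\circ\in\mathcal K_\rho,\qquad d_0:=1-\max_{j\ge2}|r^\circ_j|>0.$$

**Step 3: one transfer in the limit dynamics.** Consider a Lipschitz curve $z$ on $[0,2]$ with $\|z(0)-a_0\|_1\le\epsilon$ that satisfies, almost everywhere,
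$$M\dot z=u^\circ-\nu+\Delta,\qquad \nu\in\partial\|z\|_1,\qquad |\Delta|\le\eta. \tag{10}$$
We claim that, for small fixed $\epsilon,\eta>0$, there are $\tau\in[\frac12,\frac32]$ and $\ell\ge\frac{1+\lambda}2$ such that
$$z(\tau)=\ell a_1,\qquad \|z\|_1\ge\tfrac34\ \text{ on }[0,\tau]. \tag{11}$$

Let $\tau$ be the first zero of the coordinate $z_0$, or $\tau=2$ if there is none. Put
$$B=\|z\|_1-z^\top r^\circ\ge0,\qquad d=|\nu-r^\circ|.$$
Then $B(0)\le2\epsilon$. The chain rule for convex functions gives $\dot B=(\nu-r^\circ)^\top\dot z$ almost everywhere, and (10) gives
$$\dot z=v-M^{-1}(\nu-r^\circ-\Delta).$$
Before $\tau$ we have $\nu_0=1$, so $(\nu-r^\circ)^\top v=\lambda(\nu_1-1)\le0$. Thus, for constants $\mu,C>0$ depending only on $M$,
$$\dot B\le-\mu d^2+C\eta^2\quad\text{on }[0,\tau]. \tag{12}$$

Integrating (12) gives $\int_0^\tau d^2=O(\epsilon+\eta^2)$. Hence
$$z(t)=a_0+tv+O(\sqrt\epsilon+\eta)\quad\text{on }[0,\tau].$$
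For small $\epsilon$ and $\eta$, it follows that $\tau$ is close to $1$, that $z_0(\tau)=0$, that $z(\tau)$ is close to $\lambda a_1$, and that $\|z\|_1\ge\frac34$ on $[0,\tau]$.

If $B>0$ before $\tau$, then either $z_1<0$ or $z_j\ne0$ for some $j\ge2$. In both cases $d\ge d_0$. For small $\eta$, (12) therefore gives $\dot B\le-\mu d_0^2/2$ wherever $B>0$. So $B$ reaches zero in time $O(\epsilon)$ and stays there until $\tau$. Finally, $B(\tau)=0$ and $z_0(\tau)=0$ force $z(\tau)$ to be a multiple of $a_1$. This proves (11).

**Step 4: the actual loop.** We use a fluid-limit argument, as in queueing theory [14]. Take the plant from Lemma 2 for this $M$ and $\eta$. We claim that the following holds for all large $R$. If a solution of (5) with demand $u^\circ$ has $\|\sigma(0)-Ra_0\|_1\le\epsilon R$, then there are $t\in[R/2,3R/2]$ and $R'\ge\frac{1+\lambda}2R$ with
$$\|\sigma(t)-R'a_1\|_1\le\epsilon R',\qquad \|\sigma\|_1\ge R/2\ \text{ on }[0,t]. \tag{13}$$

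Otherwise, take counterexamples with $R_n\to\infty$. The curves $z^{(n)}(t)=\sigma_n(R_nt)/R_n$ are uniformly Lipschitz on $[0,2]$. Along a subsequence they converge uniformly to a curve $z$, while $\nu_n(t)=r(s_n(R_nt))$ and $\Delta_n(R_nt)$ converge weakly in $L^2$. By convexity, the weak limits satisfy $\nu\in\mathcal K$ and $|\Delta|\le\eta$.

By (4), $\nu_n^\top z^{(n)}-\|z^{(n)}\|_1\to0$ uniformly. Hence $\nu^\top z=\|z\|_1$ almost everywhere, that is, $\nu\in\partial\|z\|_1$. So $z$ solves (10). Then (11) implies (13) for large $n$, with $t=\tau R_n$ and $R'=\ell R_n$. This is a contradiction.

The orthogonal matrix $\Sigma$ commutes with $M$ and preserves the cube. Steps 3 and 4 therefore also apply to the demand $\Sigma^ku^\circ$ and the transfer from $\Sigma^ka_0$ to $\Sigma^{k+1}a_0$. There are $2m$ such transfers, so one lower bound on $R$ works for all of them.

Start from $y(0)=0$ and $s(0)=R_0a_0$, with $R_0\ge2T$ large, and perform the transfers in order. Their scales satisfy $R_{k+1}\ge\frac{1+\lambda}2R_k$. The $k$th transfer lasts at least $T$, ends by time $\frac32\sum_{j\le k}R_j\le CR_k$, and keeps $\|\sigma\|_1\ge R_k/2$. Hence $\liminf|s(t)|/t>0$. $\square$

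### A.5 Proof of Theorem 4

*Part (i).* Normalize $\mathcal E$ to the unit ball. Write $M=QP$ with $Q$ orthogonal and $P\succ0$. If $Qz=\omega z$ with $z\neq0$, then $z^*Mz=\omega\,z^*Pz$, so $|\arg\omega|\le\phi(M)$ (cf. [15]). Consequently,
$$\sigma^\top Q\sigma\ge\cos\phi(A)\,|\sigma|^2.$$
By (4) and $|r|\le1$, we have $|r-\hat\sigma|\le\sqrt{2\epsilon}+o(1)$ as $|\sigma|\to\infty$. Equation (3) gives
$$\frac{d}{dt}\,\tfrac12\sigma^\top P\sigma=(Q\sigma)^\top(w-r)\le|\sigma|\big(\rho-\cos\phi(A)+\sqrt{2\epsilon}+o(1)\big).$$
This is negative for large $|\sigma|$, so the trajectory is bounded.

*Part (ii).* Translate $c$ to $0$. Choose $\epsilon>0$ with
$$c_0:=\rho(1-\epsilon)-\cos\phi-2\sqrt\epsilon>0.$$
We use two standard facts, due to Dvoretzky and Milman respectively [16].

- For every $k$, every normed space of sufficiently large dimension has a $k$-dimensional subspace with a Euclidean norm satisfying $\frac12|z|\le\|z\|\le|z|$.
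- For every $\epsilon'>0$ and all large $k$, every $1$-Lipschitz function on the unit sphere of $\mathbb R^k$ varies by at most $\epsilon'$ on some great circle.

Apply the first fact to the norm $h(z)+h(-z)$. On the resulting subspace, $h$ is $1$-Lipschitz and its maximum on each great circle is at least $\frac14$. Now apply the second fact with $\epsilon'=\epsilon/4$ and rescale. For $m\ge m_0(\epsilon)$, we obtain coordinates $\sigma=(\xi,\zeta)\in\mathbb R^2\times\mathbb R^{m-2}$ in which
$$(1-\epsilon)|\xi|\le h(\xi,0)\le|\xi|. \tag{14}$$
This nonsymmetric form of Dvoretzky's theorem goes back to [17]. For an ellipsoid centered at $c$, such coordinates exist for all $m\ge2$.

Let $\Pi$ be the projection onto the first two coordinates. By (14), $\Pi\mathcal K$ lies between the disks of radii $1-\epsilon$ and $1$. Choose $\theta>0$ small. For all large $R$, on the region
$$\Omega=\{|\xi|\ge R,\ |\zeta|\le\theta|\xi|\},$$
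estimate (4) gives
$$(\Pi r)^\top\xi\ge h(\xi,0)-C|\zeta|-o(|\xi|)\ge(1-2\epsilon)|\xi|.$$
Since $|\Pi r|\le1$, it follows that $|\Pi r-\hat\xi|\le2\sqrt\epsilon$ on $\Omega$.

Let $Q$ be the planar rotation by $\phi$, and put $M=\operatorname{diag}(Q,\kappa I)$ with $\kappa$ large. This matrix has phase $\phi$. Take the plant from Lemma 2 with $\eta=c_0/4$, and start from $|\xi(0)|=2R$ and $\zeta(0)=0$. On $[kT,(k+1)T)$, choose a constant demand $u^*\in\mathcal K_\rho$ with
$$\Pi u^*=\rho(1-\epsilon)\,Q\hat\xi(kT).$$
While the trajectory is in $\Omega$, equation (5) gives
$$\frac{d|\xi|}{dt}=(Q\hat\xi)^\top\Pi(u^*-r+\Delta)\ge c_0-\eta-O(T/R)\ge\frac{c_0}2,\qquad |\dot\zeta|\le\frac C\kappa\le\frac{\theta c_0}4.$$
Here $\kappa$ and the plant are fixed first, and $R$ is then chosen according to $T$. These two inequalities keep the trajectory in $\Omega$ and make $|\xi|$ grow linearly. $\square$
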